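# One-Round Triangle and Pattern Counting in Sparse Directed Graphs with a Shuffler and Colluding Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When users know only whom they follow, one member of a *flow* triangle sees two of its edges, but no member of a *cycle* triangle does. This paper asks how much a shuffler can still help to count cycle triangles in one round, when users may collude with the server. Fix $\epsilon$, let $0<\delta\le n^{-2}$, and require $(\epsilon,\delta)$-edge differential privacy whenever a third of the $n$ users are honest. On graphs with out-degree at most $d$ and in-degree at most $D$, where $2\le d\le D\le n$, we show that the optimal mean squared error is $\Theta((nd)^{3/2}+nd^3)$ for cycle triangles and $\Theta(nd^2D)$ for flow triangles. At constant degree, the root mean squared errors are thus $n^{3/4}$ and $n^{1/2}$.

We then explain these exponents. Let $H$ be a fixed weakly connected pattern on $h$ vertices, of which $k\ge2$ have out-edges, and let $\tau$ be the fractional cover number of the closed out-neighborhoods of those $k$ vertices. Suppose that degrees are bounded by a constant that admits $H$, that $0<\delta\le n^{-h}$, and that privacy is required whenever a $1/k$ fraction of the users are honest. Then the optimal one-round mean squared error for counting $H$ is $\Theta(n^{\min\{\tau,2\}})$, and every rational exponent in $[1,2]$ occurs. The lower bounds allow arbitrary randomizers and any number of messages.

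## 1 INTRODUCTION

A follow relation is known to the follower, but need not be known to the person followed. Wei et al. [21] study triangle counting under this asymmetry. They distinguish *cycle triangles* ($u\to v\to w\to u$) from *flow triangles* ($u\to v$, $u\to w$, $v\to w$). They motivate privacy by an attack in which several users pool their lists to recover the list of another. For an untrusted server they give a two-round algorithm. At fixed $\epsilon$ and out-degree at most $d$, its variance bounds are $O(n^3d^2)$ for cycle triangles and $O(n^2d^2+n^3)$ for flow triangles.

**Shuffling under Collusion.** A shuffler, which anonymizes messages, is the usual compromise between a trusted and an untrusted server. It helps with undirected triangles because a user can report a *wedge*, that is, two edges of a potential triangle [13]. The source of a flow triangle can do the same. In a cycle triangle, each edge has a different owner, so there is no wedge to report. This raises the following question.

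> *In one round, and against colluding users, how much does a shuffler help to count a pattern of which nobody sees more than one edge?*

**Solutions for Triangles.** We hash the vertices into about $\sqrt{nd}$ buckets and release noisy tables of signed edge counts between buckets. The trace of a product of three tables estimates the number of cycle triangles. For large $d$, a combination of narrow and wide tables cancels the leading hashing error. Flow triangles need only an inner product of two tables.

**Solutions for General Patterns.** In general, each vertex of the pattern gets its own number of buckets. Every table should have at least $n$ cells, while the variance is governed by the product of the bucket counts. Optimizing this product is a fractional covering problem. Our main technical result is that no protocol, linear or not, does better.

The contributions are as follows. All of them concern one round, fixed $\epsilon$, and polynomially small $\delta$.

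- For cycle triangles, we prove the optimal mean squared error (MSE) $\Theta((nd)^{3/2}+nd^3)$, when privacy must hold with only a third of the users honest. No logarithmic factor is lost.
- For flow triangles, we prove the optimal MSE $\Theta(nd^2D)$ for every fixed honest fraction below one, where $D\ge d\ge 2$ bounds the in-degree.
- For every weakly connected pattern with $k\ge2$ non-sink vertices, we prove the optimal MSE $\Theta(n^{\min\{\tau,2\}})$ at constant degree, when privacy must hold with only a $1/k$ fraction honest. In particular, under these conditions, no protocol beats the constant estimate $0$ by more than a constant factor on directed cycles of length four or more.

**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the model. Sections 4 and 5 state the two main theorems and give the algorithms. Section 6 proves the lower bounds, and Section 7 concludes. The appendix contains the deferred proofs.

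## 2 RELATED WORK

**Private Triangle Counting.** The closest algorithm is the wedge shuffling of Imola et al. [13] for undirected graphs. Ignoring degree factors, its MSE is $O(n^3)$, and a biased variant has an exponent in $[2,3)$. On symmetric graphs, our flow algorithm counts undirected triangles with MSE $O(nd^3)$, although it sends more messages. For undirected graphs in the interactive local model, Chen and Peng [8] obtain the near-optimal additive error $\tilde O(\sqrt n\,d)$ in three rounds, and they also treat general patterns. That model is incomparable with ours. Their cancellation of first-order noise is similar in spirit to our cancellation of first-order hashing error. Lemma 6.1 uses ideas from the two-party lower bound of McGregor et al. [17] and the outer-product queries of Eden et al. [11].

**Robust Shuffling.** We use the robust privacy notion of Balcer et al. [2]. Their lower bounds, like those of Cheu and Ullman [9], take the honest fraction to be $1/3$. The restrictions on rounds and collusion matter. Without collusion, one round of shuffling can securely compute any function [6], and with an honest majority two rounds can [5].

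**Sketches and Fractional Covers.** Our estimators combine count sketches [7], join sketches [10], random roots of unity [16], and color coding [1]. Private count sketches for two-way joins appear in [19]. Fractional vertex covers govern one-round parallel joins [4] and the space needed to sketch subgraph counts [15]. Kallaugher et al. [15] also plant copies of a pattern among several simultaneous players, and our construction follows that outline. However, they bound message length, while our messages are unbounded and only privacy limits them. For second moments, their weights lemma gives a covering exponent in which dual weights are capped at $1/2$. Lemma 6.5 removes this cap in the range that we need. It is related to the quantum Finner inequality of Renou et al. [20].

## 3 PRELIMINARIES

Graphs are directed and loopless, and may contain opposite edges. The vertex set is $[n]$ and the adjacency matrix is $A$. User $v$ holds its out-neighbor list $\lambda_v$. Let $\mathcal G(d,D)$ be the class of graphs with out-degree at most $d$ and in-degree at most $D$. The class used in [21] is $\mathcal G(d,n)$.

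Let $f_H(G)$ be the number of subgraphs of $G$ isomorphic to $H$, not necessarily induced. For the two triangles,
$$f_{c\triangle}=\tfrac13\operatorname{tr}A^3,\qquad f_{f\triangle}=\sum_{v,i,j}A_{vi}A_{vj}A_{ij}.$$

### 3.1 Robust Edge Privacy over Directed Graphs

In a *one-round shuffle protocol*, each user applies its own randomizer to its list and a public random string, and outputs a multiset of messages. The server computes an estimate from the public string and the union of these multisets.

**Definition 3.1 (Robust Edge Privacy).** *A protocol is $(\epsilon,\delta,\gamma)$-robust if the following holds for every public string and every set $\Lambda$ of at least $\lfloor\gamma n\rfloor$ users. The union $y$ of the messages of $\Lambda$ satisfies*
$$\Pr\nolimits_G[y\in O]\le e^\epsilon\Pr\nolimits_{G'}[y\in O]+\delta$$
*for all events $O$ and all graphs $G,G'$ that differ in one edge.*

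If the users outside $\Lambda$ collude with the server, they can remove their own messages, and $y$ is what remains. Define
$$\mathrm{Err}(f;d,D)=\inf_{\text{robust protocols}}\ \max_{G\in\mathcal G(d,D)}\mathbb E\,(\hat f-f(G))^2 .$$
Throughout, $\epsilon>0$, $\gamma\in(0,1)$ and the pattern are fixed, and $n$ is large. Hidden constants may depend on the fixed quantities.

### 3.2 Implementation Mechanism and Sketches

**Private Summation.** The following standard mechanism [3, 14] is our only use of the shuffler. Appendix A recalls its proof.

**Lemma 3.2.** *Let $q_v(\lambda_v)$ be integer vectors that change by at most $\Delta$ in $\ell_1$ norm when one bit of $\lambda_v$ changes. For all $\delta,\beta\in(0,1)$, there is an $(\epsilon,\delta,\gamma)$-robust protocol whose output equals $\sum_vq_v(\lambda_v)+Z$ with probability at least $1-\beta$. The coordinates of $Z$ are i.i.d., with mean zero and variance $O(\Delta^2)$.*

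A complex number with integer parts counts as two coordinates. For a pattern on $h$ vertices, we clip the final estimate to $[0,n^h]$ and take $\beta=n^{-2h}$. The exceptional event then adds at most $1$ to the MSE, and we ignore it below.

**Sketches.** A *sketch of width $m$* is a matrix $S$ with $m$ columns and independent rows. Each row has one nonzero entry, in a uniform column, with a uniform value in $\{\pm1,\pm\mathrm i\}$. The matrix $E=SS^*-I$ has zero diagonal. Averaging over the phases gives, for $u\ne v$ and $u'\neq v'$,
$$\mathbb E\,E_{uv}=0,\qquad \mathbb E\,E_{uv}\overline{E_{u'v'}}=\frac{\mathbf 1[(u,v)=(u',v')]}{m}.\tag{1}$$
In particular, $\mathbb E\|MS\|_F^2=\|M\|_F^2$ for every fixed $M$.

## 4 DIRECTED TRIANGLE COUNTING WITH A SHUFFLER

### 4.1 Problem Statement and Strawman Solution

**Problem 1.** *Determine $\mathrm{Err}(f_{c\triangle};d,D)$ and $\mathrm{Err}(f_{f\triangle};d,D)$.*

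**Theorem 4.1.** *Let $2\le d\le D\le n$ and $0<\delta\le n^{-2}$.*

*(a) If $\gamma\le1/3$, then $\mathrm{Err}(f_{c\triangle};d,D)=\Theta((nd)^{3/2}+nd^3)$.*

*(b) For every fixed $\gamma\in(0,1)$, $\mathrm{Err}(f_{f\triangle};d,D)=\Theta(nd^2D)$.*

*Both upper bounds hold for every fixed $\gamma\in(0,1)$ and all $\delta\in(0,1)$.*

**Strawman Solution.** Take independent sketches $\Pi_1,\Pi_2,\Pi_3$, each with $n$ rows. A table $\Pi_i^*A\Pi_j$ is a sum over users, and one edge changes one cell by one unit. The server can therefore obtain noisy tables and compute
$$F(\Pi_1,\Pi_2,\Pi_3)=\operatorname{tr}\big[(\Pi_1^*A\Pi_2+Z_{12})(\Pi_2^*A\Pi_3+Z_{23})(\Pi_3^*A\Pi_1+Z_{31})\big].$$
This is unbiased for $\operatorname{tr}A^3$. With a common width $m$, its variance bound contains the terms $nd^5/m$ and $m^3$. These cannot both be $O(nd^3)$ once $d\gg n^{1/3}$.

### 4.2 Overview of the Solution

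For cycle triangles, put $\ell=\lceil\sqrt{nd}\rceil$ and $L=\ell+d^2$.

**Phase 1: Public Hashing.** Draw independent sketches $S_1,S_2,S_3$ of width $\ell$ and $S_1',S_2',S_3'$ of width $L$.

**Phase 2: Table Release.** For $(i,j)\in\{(1,2),(2,3),(3,1)\}$, release $S_i^*AS_j$, $S_i'^*AS_j$ and $S_i^*AS_j'$. This is one call to Lemma 3.2 with $\Delta=9$.

**Phase 3: Cancellation.** Output
$$\hat f_{c\triangle}=\tfrac13\operatorname{Re}\big[F(S_1',S_2,S_3)+F(S_1,S_2',S_3)+F(S_1,S_2,S_3')-2F(S_1,S_2,S_3)\big].$$

For flow triangles, each user *truncates* its list to the $d$ smallest labels. For $i\ne j$, let $w_{ij}$ be the number of truncated lists containing both $i$ and $j$, and let $a_{ij}=A_{ij}$. Regard $w$ and $a$ as vectors, and draw one sketch $S$ of width $nd$. Release $(S^*w+Z,\ dS^*a+Z')$ by Lemma 3.2, and output
$$\hat f_{f\triangle}=\operatorname{Re}\,(S^*w+Z)^*(S^*a+Z'/d).$$

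### 4.3 Algorithm Analysis

**Privacy Analysis.** The cycle algorithm has sensitivity $9$ on all graphs. In the flow algorithm, changing one bit inserts at most one element into a truncated list and deletes at most one. This changes at most $4d$ ordered pairs, so $\Delta=5d$ suffices. Lemma 3.2 gives robust privacy in both cases.

**Utility Analysis.**

**Theorem 4.2.** *On $\mathcal G(d,D)$ with $d\le D$, the cycle algorithm has MSE $O((nd)^{3/2}+nd^3)$ and the flow algorithm has MSE $O(nd^2D)$.*

*Proof.* The entries of $A^j$ are at most $d^{j-1}$ and sum to at most $nd^j$. Hence $\|A^j\|_F^2\le nd^{2j-1}$.

Consider one of the four values of $F$. Its widths satisfy $\ell\le m_i\le L$ and $m_1m_2m_3\le L\ell^2$. Write $\Pi_i\Pi_i^*=I+E_i$. The part of $F$ without noise is
$$\operatorname{tr}[(I+E_1)A(I+E_2)A(I+E_3)A].$$
Expanding gives
$$F=\operatorname{tr}A^3+\sum_{i=1}^3\operatorname{tr}(E_iA^3)+\Gamma .$$
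Up to cyclic symmetry, $\Gamma$ consists of the following terms. Their second moments follow from (1) and independence, where $\nu=O(1)$ is the noise variance of a cell.

| Term | Bound on second moment | Order |
|---|---|---|
| $\operatorname{tr}(E_1AE_2A^2)$ | $\lVert A\rVert_F^2\lVert A^2\rVert_F^2/\ell^2$ | $nd^3$ |
| $\operatorname{tr}(E_1AE_2AE_3A)$ | $\lVert A\rVert_F^6/\ell^3$ | $(nd)^{3/2}$ |
| $\operatorname{tr}(\Pi_1^*A(I+E_2)A\Pi_3Z_{31})$ | $\nu(\lVert A^2\rVert_F^2+\lVert A\rVert_F^4/\ell)$ | $nd^3+(nd)^{3/2}$ |
| $\operatorname{tr}(\Pi_1^*A\Pi_2Z_{23}Z_{31})$ | $\nu^2L\lVert A\rVert_F^2$ | $nd^3+(nd)^{3/2}$ |
| $\operatorname{tr}(Z_{12}Z_{23}Z_{31})$ | $\nu^3L\ell^2$ | $nd^3+(nd)^{3/2}$ |

In Phase 3, $\operatorname{tr}A^3$ has coefficient $3-2=1$. The term $\operatorname{tr}(E_iA^3)$ of a narrow sketch has coefficient $1+1-2=0$. That of a wide sketch has second moment at most $\|A^3\|_F^2/L\le nd^3$. The triangle inequality in $L^2$ proves the first claim.

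For flow triangles, truncation has no effect on $\mathcal G(d,D)$, and $f_{f\triangle}=w^{\mathsf T}a$. We have $\|a\|^2\le nd$. The entries of $w$ are at most $D$ and sum to at most $nd^2$, so $\|w\|^2\le nd^2D$. The hashing error $w^{\mathsf T}Ea$ has second moment at most $\|w\|^2\|a\|^2/(nd)\le\|w\|^2$. The three noise terms have second moments $O(d^2\|a\|^2)$, $O(\|w\|^2)$ and $O(d^2\cdot nd)$. The total is $O(nd^2D)$. ∎

**Complexity Analysis.** The cycle tables have $O(L\ell)$ cells, and the flow tables have $O(nd)$ cells. Each user sends $O(\log(n/\delta))$ messages per cell. All computation takes polynomial time.

## 5 DIRECTED PATTERN COUNTING WITH A SHUFFLER

### 5.1 Problem Statement

Let $H$ be a weakly connected pattern on $h$ vertices. Let $U$ be its set of vertices with positive out-degree, and put $k=|U|$. The *view* of $u\in U$ is $e_u=\{u\}\cup N_H^+(u)$. The views cover $V(H)$ and form a connected hypergraph. Its fractional cover number is
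$$\tau=\min\Big\{\sum_{x\in V(H)}a_x:\ a_x\ge0,\ \sum_{x\in e_u}a_x\ge1\text{ for all }u\in U\Big\}\ \ge 1.$$
If $k=1$, then $f_H$ is a sum over users, and Lemma 3.2 gives MSE $O(1)$ at constant degree.

**Problem 2.** *Determine $\mathrm{Err}(f_H;d,d)$ for constant $d$ when $k\ge2$.*

**Theorem 5.1.** *Let $k\ge2$, and let $d$ be a constant at least as large as every in-degree and out-degree of $H$. If $\gamma\le1/k$ and $0<\delta\le n^{-h}$, then*
$$\mathrm{Err}(f_H;d,d)=\Theta\big(n^{\min\{\tau,2\}}\big).$$
*The upper bound holds for every fixed $\gamma\in(0,1)$ and all $\delta\in(0,1)$.*

**Example 5.1.** All views of a transitive tournament contain its sink, so $\tau=1$. This includes the flow triangle. A directed cycle of length $j\ge3$ has $\tau=j/2$.

For $2\le q<p$, take $p$ sinks and one source for each $q$-subset of them, following exactly that subset. Weight $1/q$ on each sink is a feasible cover. Weight $1/\binom{p-1}{q-1}$ on each view is feasible for the dual program and has the same total. Thus $\tau=p/q$, and every rational exponent in $[1,2]$ occurs in Theorem 5.1.

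### 5.2 Overview of the Solution

If $\tau\ge2$, output $0$, which suffices because $f_H=O(n)$. Otherwise, take an optimal cover $(a_x)$ and put $m_x=\lceil n^{a_x}\rceil$. Let $U_x=\{u\in U:x\in e_u\}$.

**Phase 1: Public Hashing.** Draw a uniform coloring $c:[n]\to V(H)$ and uniform functions $g_x:[n]\to[m_x]$. For each $x\in V(H)$ and $v\in[n]$, draw fourth roots of unity $(\omega_{x,u}(v))_{u\in U_x}$, uniformly subject to having product $1$. All these draws are independent.

**Phase 2: Table Release.** Let $R_u$ be the set of maps $t:e_u\to[n]$ such that $c(t(x))=x$ for all $x\in e_u$, and $t(x)$ lies in the truncated list of $t(u)$ for all $x\in N^+_H(u)$. User $t(u)$ knows whether $t\in R_u$. For each $u\in U$ and $b\in\prod_{x\in e_u}[m_x]$, release
$$Y_u(b)=\sum_{\substack{t\in R_u\\ g_x(t(x))=b_x\ \forall x\in e_u}}\ \prod_{x\in e_u}\omega_{x,u}(t(x))+Z_u(b).$$

**Phase 3: Aggregation.** Compute
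$$\hat J=\sum_{b\in\prod_{x\in V(H)}[m_x]}\ \prod_{u\in U}Y_u(b|_{e_u}),$$
and output $h^h\operatorname{Re}\hat J/|\mathrm{Aut}(H)|$.

### 5.3 Algorithm Analysis

**Privacy Analysis.** After truncation, each user owns $O(1)$ maps. The sensitivity is therefore $O(1)$ on all graphs, and Lemma 3.2 applies.

**Utility Analysis.** Let $J$ be the number of embeddings $\phi$ of $H$ in $G$ with $c(\phi(x))=x$ for all $x$. Appendix B proves the following.

**Theorem 5.2.** *For every $G\in\mathcal G(d,d)$ and every fixed coloring, $\mathbb E|\hat J-J|^2=O(\prod_xm_x)=O(n^\tau)$.*

Over the coloring, $\mathbb EJ=h^{-h}|\mathrm{Aut}(H)|f_H(G)$. Moreover, $J$ is a sum of $O(n)$ indicators, each correlated with only $O(1)$ others, so its variance is $O(n)$. Since $\tau\ge1$, the upper bound of Theorem 5.1 follows.

## 6 LOWER BOUNDS

Each bound below is an average over a distribution of inputs that does not depend on the protocol. We may therefore fix the public string.

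### 6.1 Hidden Bits

**Lemma 6.1.** *Let $a$ be uniform in $\{0,1\}^m$, and let $y$ be an $(\epsilon,\delta)$-differentially private function of $a$, with $\delta\le1/2$. Let $\sigma$ be independent of $(a,y)$, and let $z=z(\sigma)$ have covariance at least $\kappa I$. Every estimate of $\langle z,a\rangle$ from $(y,\sigma)$ has MSE $\Omega(\kappa m)$.*

*Proof.* Let $\Sigma_y$ be the posterior covariance of $a$. The MSE is at least
$$\mathbb E\,z^{\mathsf T}\Sigma_yz\ \ge\ \kappa\sum_j\mathbb E\operatorname{Var}(a_j\mid y).$$
By privacy, any guess of $a_j$ from $y$ errs with probability at least $(1-\delta)/(1+e^\epsilon)$. The expected posterior variance of a bit is at least half its Bayes error. ∎

**Triangles.** Take disjoint sets $V_1,V_2,V_3$ of $N=\lfloor(1-\gamma)n/3\rfloor$ users. Let $y$ be the union of the messages of all users outside $V_2\cup V_3$. It is private by Definition 3.1.

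For $s\le s'\le N$, form $\lfloor N/s'\rfloor$ disjoint blocks. Each consists of sets $B_i\subseteq V_i$ with $|B_1|=|B_2|=s$ and $|B_3|=s'$. Within a block, the edges from $B_1$ to $B_2$ are independent fair bits $a_{ij}$. Each $i\in B_1$ also has a fair bit $\alpha_i$, and all of $B_3$ follows $i$ if $\alpha_i=1$. Each $j\in B_2$ has a fair bit $\beta_j$, used as follows.

- For cycle triangles, $j$ follows all of $B_3$ if $\beta_j=1$. Take $s=s'=\min\{d,N\}$.
- For flow triangles, all of $B_3$ follows $j$ if $\beta_j=1$. Take $s=\min\{\lfloor d/2\rfloor,N\}$ and $s'=\min\{\lfloor D/2\rfloor,N\}$.

Both graphs lie in $\mathcal G(d,D)$, and the count is $\langle z,a\rangle$ with $z_{ij}=s'\alpha_i\beta_j$. Different blocks are independent. Within a block, with $\mathbf J$ the all-ones matrix,
$$\operatorname{Cov}(z)=\frac{s'^2}{16}\big[(I+\mathbf J)\otimes(I+\mathbf J)-\mathbf J\otimes\mathbf J\big]\succeq\frac{s'^2}{16}I.$$
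Let $\sigma$ consist of $\alpha$, $\beta$ and the messages of $V_2\cup V_3$. Lemma 6.1 gives MSE $\Omega(Ns^2s')$. This is $\Omega(nd^3)$ for cycle triangles and $\Omega(nd^2D)$ for flow triangles, which proves Theorem 4.1(b).

**Patterns with $\tau=1$.** Take $\lfloor n/h\rfloor$ disjoint copies of $H$, and choose distinct $u,u'\in U$. In copy $j$, keep a designated out-edge of $u$ only if a fair bit $a_j$ is $1$. Likewise, keep one of $u'$ only if a fair bit $z_j$ is $1$. Then $f_H=\langle z,a\rangle$. Let $y$ be the messages of all users other than the copies of $u'$. There are at least $n/2\ge\gamma n$ such users, so Lemma 6.1 gives MSE $\Omega(n)$.

### 6.2 Planted Copies

Take disjoint sets $V_x$ of size $N$, one for each $x\in V(H)$. In a *party protocol*, party $u\in U$ holds the edges leaving $V_u$. Using its own randomness, it sends one $(\epsilon,\delta)$-edge-private message to the server.

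A robust protocol with $\gamma\le1/k$ gives a party protocol with $N=\lfloor n/h\rfloor$. Partition the users into $k$ groups of size at least $\lfloor n/k\rfloor$, with group $u$ containing $V_u$. Give all users outside $\bigcup_{u\in U}V_u$ empty lists. Each party sends the union of its group's messages, and the original view is the union of these $k$ messages.

A *$u$-tuple* $t\in\prod_{x\in e_u}V_x$ represents the edges $t(u)\to t(x)$ for $x\in N_H^+(u)$. A *matching instance* gives each party a set $M_u$ of vertex-disjoint $u$-tuples. Its in-degrees and out-degrees are bounded by those of $H$.

**Theorem 6.2.** *Let $\tau>1$ and $r=\max_u|e_u|$. There is $c>0$ such that, for large $N$ and $\delta\le cN^{1-r}$, some distribution on matching instances forces every party protocol to have expected absolute error at least $cN^{\min\{\tau,2\}/2}$ for $f_H$.*

Together with Section 6.1, this gives the lower bound of Theorem 5.1. The proof uses three lemmas. The first two are proved in Appendices C and D.

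**Lemma 6.3.** *In a matching instance, $f_H$ is the number of $\phi\in\prod_xV_x$ with $\phi|_{e_u}\in M_u$ for all $u\in U$.*

We hide the planted copies in a random background. Fix $0<\eta\le1/(2h)$ and put $\theta_u=\eta N^{1-|e_u|}$. Let $W=(W_x)$ be a family of subsets $W_x\subseteq V_x$ of equal size. Let $\mu_u^W$ be the distribution on sets $M$ of disjoint $u$-tuples inside $W$ in which $M$ has probability proportional to $\theta_u^{|M|}$.

Call $t$ *free* if no tuple of $M$ meets it. Conditioned on $t$ being free, $M$ is the same model with the vertices of $t$ removed. Conditioned on $t\in M$, so is $M\setminus\{t\}$. Also,
$$\Pr[t\in M]=\theta_u\Pr[t\text{ is free}]\le\theta_u.\tag{2}$$

Suppose party $u$ holds $M\sim\mu_u^W$ together with some fixed tuples outside $W$. Let $\mathsf Q_u$ be the law of its message. Let $\mathsf P^1_{u,t}$ and $\mathsf P^0_{u,t}$ be the laws conditioned on $t\in M$ and on $t$ being free. Define
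$$X_u(t)=\frac{d(\mathsf P^1_{u,t}-\mathsf P^0_{u,t})}{d\mathsf Q_u}\in L^2(\mathsf Q_u).$$

**Lemma 6.4.** *Suppose $|W_x|\ge N/2$ and $\delta\le\theta_u$. There is $C_0\ge1$, depending only on $\epsilon$ and $h$, such that for every real function $\varphi$ of the $u$-tuples in $W$,*
$$\max_t\|X_u(t)\|^2\le C_0,\qquad\|\mathbb E_t\,\varphi(t)X_u(t)\|^2\le\frac{C_0}{\eta N}\,\mathbb E_t\,\varphi(t)^2,$$
*where $t$ is uniform.*

The first bound comes from privacy, and the second from the background. The next lemma combines them across parties.

**Lemma 6.5.** *Let $\phi$ be uniform in $\prod_xW_x$, and let $0<\kappa\le1$. Suppose each $\Phi_u$ maps $u$-tuples into a real Hilbert space, with $\|\Phi_u(t)\|\le1$ for all $t$ and $\|\mathbb E\,\varphi\Phi_u\|^2\le\kappa\,\mathbb E\varphi^2$ for all $\varphi$. Then*
$$\Xi:=\Big\|\mathbb E_\phi\bigotimes_{u\in U}\Phi_u(\phi|_{e_u})\Big\|^2\le\kappa^{\min\{\tau,2\}}.$$

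*Proof.* Put $K_u(t,t')=\langle\Phi_u(t),\Phi_u(t')\rangle$. For independent $\phi,\phi'$, we have $\Xi=\mathbb E\prod_uK_u(\phi|_{e_u},\phi'|_{e_u})$. Clearly $|K_u|\le1$. The operator $\varphi\mapsto\mathbb E\varphi\Phi_u$ has norm at most $\sqrt\kappa$, and applying its adjoint to $\Phi_u(t')$ gives $\mathbb EK_u^2\le\kappa$.

We use two tools. First, let $\Psi,\Psi'$ be vector-valued functions of norm at most $1$. Expanding in an orthonormal basis gives $\|\mathbb E\,\Phi_u\otimes\Psi\|^2\le\kappa$, and the same holds for $\Psi'$. By Cauchy–Schwarz,
$$\big|\mathbb E_{t,t'}K_u(t,t')\langle\Psi(t),\Psi'(t')\rangle\big|\le\kappa.\tag{3}$$
Second, we use Finner's inequality [12]. Let $F_u\ge0$ be functions of independent variables, and let $w_u\ge0$. If, for each variable, the weights of the functions depending on it sum to at most $1$, then
$$\mathbb E\prod_uF_u^{w_u}\le\prod_u(\mathbb EF_u)^{w_u}.\tag{4}$$
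Our variables are the pairs $(\phi(x),\phi'(x))$.

**Case-1:** *Two views $e_1,e_2$ are disjoint.* The map $\Phi_1\otimes\Phi_2$ satisfies the operator bound with $\kappa^2$. Fix the variables outside $e_1\cup e_2$ and apply (3) to this map, with $\Psi,\Psi'$ the tensor products of the other factors. This gives $\Xi\le\kappa^2$.

In the remaining cases, the views intersect pairwise. By linear programming duality, there are weights $w_u\ge0$ with $\sum_uw_u=\tau$ and $\sum_{u\in U_x}w_u\le1$ for every $x$.

**Case-2:** *All $w_u\le1/2$.* Then $|K_u|\le(K_u^2)^{w_u}$, and (4) gives $\Xi\le\kappa^\tau$.

**Case-3:** *Some weight, say $w_1$, exceeds $1/2$.* Every other view meets $e_1$, so $w_u\le1-w_1$ for $u\ne1$. Let $z$ denote the variables outside $e_1$, and let $\Xi(z)=\mathbb E[\prod_uK_u\mid z]$. By (3),
$$|\Xi(z)|\le\kappa.\tag{5}$$
If $w_1=1$, then $\tau=1$ and we are done. Otherwise, put $\vartheta=2(1-w_1)\in(0,1)$. Give $e_1$ weight $1/2$, and give every other view weight $w_u/\vartheta\le1/2$. At each $x\in e_1$, these weights sum to at most $\frac12+\frac{1-w_1}{\vartheta}=1$. Applying (4) only to the variables in $e_1$ yields
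$$|\Xi(z)|\le\kappa^{1/2}\prod_{u\ne1}r_u(z)^{w_u/\vartheta},\qquad r_u(z)=\mathbb E[K_u^2\mid z].\tag{6}$$
Multiply (5) to the power $1-\vartheta$ by (6) to the power $\vartheta$. Since $1-\vartheta/2=w_1$,
$$|\Xi(z)|\le\kappa^{w_1}\prod_{u\ne1}r_u(z)^{w_u}.$$
Each $r_u$ depends only on the variables in $e_u\setminus e_1$ and has mean at most $\kappa$. Applying (4) to $z$ gives $\Xi\le\kappa^\tau$. ∎

*Proof of Theorem 6.2.* Put $\tau'=\min\{\tau,2\}$. We fix $\eta$ below and take $c\le\eta$, so that $\delta\le\theta_u$ for all $u$.

**Construction.** Choose $T\le N/2$ uniformly random vertex-disjoint *slots* $\phi_1,\dots,\phi_T\in\prod_xV_x$. On the remaining vertices, independently give each party a background drawn from its model $\mu_u$. For each slot $j$, independently choose a uniform set $I_j\subseteq U$ subject to a prescribed parity of $|U\setminus I_j|$. Give $\phi_j|_{e_u}$ to each party $u\in I_j$. Let $\mathcal D_0$ prescribe even parity in all slots, and let $\mathcal D_1$ prescribe odd parity in all slots.

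**Indistinguishability.** Change the parities one slot at a time. When changing slot $j$, condition on $(\phi_i,I_i)$ for all $i\ne j$, and let $W$ consist of the vertices outside those slots. Then $\phi=\phi_j$ is uniform in $\prod_xW_x$.

Given $\phi$ and $I_j$, the messages are independent. Party $u$ has law $\mathsf P^1_{u,\phi|_{e_u}}$ if $u\in I_j$, and law $\mathsf P^0_{u,\phi|_{e_u}}$ otherwise. The two joint laws therefore differ by
$$2^{1-k}\,\mathbb E_\phi\bigotimes_u\big(\mathsf P^1_{u,\phi|_{e_u}}-\mathsf P^0_{u,\phi|_{e_u}}\big).$$
Their total variation distance is at most $\|\mathbb E_\phi\bigotimes_uX_u(\phi|_{e_u})\|$. Apply Lemmas 6.4 and 6.5 with $\Phi_u=X_u/\sqrt{C_0}$ and $\kappa=1/(\eta N)$. The distance is at most $C_1(\eta N)^{-\tau'/2}$, where $C_1=C_0^{k/2}$ does not depend on $\eta$. By convexity, this bound survives removing the conditioning. Take
$$T=\big\lfloor(\eta N)^{\tau'/2}/(10C_1)\big\rfloor .$$
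Then the message laws under $\mathcal D_0$ and $\mathcal D_1$ are within distance $1/10$.

**Separation of the Counts.** No edge joins a slot to the rest of the graph. Hence $f_H=f_0+|\{j:I_j=U\}|$, where $f_0$ counts the copies in the background. The second term is zero under $\mathcal D_1$ and is $\mathrm{Bin}(T,2^{1-k})$ under $\mathcal D_0$. By Lemma 6.3 and (2),
$$\mathbb Ef_0\le\eta^kN^\zeta,\qquad\zeta=h-\sum_u(|e_u|-1).$$
Order the views so that the $i$-th meets the union of the earlier ones in $o_i\ge1$ vertices. Then $\zeta=1-\sum_{i\ge2}(o_i-1)\le1$.

- Suppose two views are disjoint. Then $\tau'=2$, and $k\ge3$ by connectivity. Thus $\mathbb Ef_0\le\eta^3N$, while $T=\lfloor\eta N/(10C_1)\rfloor$.
- Suppose the views intersect pairwise, so that any order is allowed. If the first two share two vertices, then $o_2\ge2$. If they share only $x$, then some view avoids $x$ because $\tau>1$, and placing it third gives $o_3\ge2$. Thus $\zeta\le0$ and $\mathbb Ef_0\le1$.

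Put $T_0=2^{-k}T$. For a small constant $\eta$ and large $N$, both cases give $\mathbb Ef_0\le T_0/20$. By Markov's inequality, $f_H\le T_0/2$ with probability at least $9/10$ under $\mathcal D_1$. By Chebyshev's inequality, $f_H\ge3T_0/2$ with probability at least $9/10$ under $\mathcal D_0$.

Suppose an estimate had error below $T_0/2$ with probability at least $4/5$ under both distributions. Comparing it with $T_0$ would distinguish them with advantage at least $2/5$, a contradiction. So the expected absolute error under their equal mixture is at least $T_0/20$. ∎

### 6.3 Cycle Triangles of Larger Degree

It remains to prove the $\Omega((nd)^{3/2})$ term of Theorem 4.1(a). Put $N=\lfloor n/3\rfloor$, and let $c'>0$ be a small constant. If $d>c'N^{1/3}$, then $(nd)^{3/2}=O(nd^3)$ and Section 6.1 suffices. So assume $d\le c'N^{1/3}$.

Draw $G'$ from Theorem 6.2 for the cycle triangle, with parts of size $Nd$. Here $\tau=3/2$ and $r=2$, and $\delta\le n^{-2}\le c/(Nd)$ for large $n$. Map the three parts onto three groups of $N$ users by independent, public, uniformly random $d$-to-one maps. Let $G$ be the image, with parallel edges merged. Then $G\in\mathcal G(d,d)$, and one edge of $G'$ affects at most one edge of $G$. Since $\gamma\le1/3$, a robust protocol run on $G$ is a party protocol for $G'$.

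Two distinct vertices of a part are merged with probability at most $1/N$, independently across parts. Consider triples consisting of one edge of $G'$ from each party. At most $3(Nd)^j$ triples fail to meet at exactly $j\in\{1,2,3\}$ of their three junctions. Each of these becomes a triangle with probability at most $N^{-j}$. So at most $9d^3$ triangles are created in expectation.

The triangles of $G'$ are vertex-disjoint. The expected number of pairs of them with the same image is therefore at most $(Nd)^2/N^3\le d^3$. Hence
$$\mathbb E|f_{c\triangle}(G)-f_{c\triangle}(G')|\le10d^3.$$
The expected absolute error on $G$ is thus at least $c(Nd)^{3/4}-10d^3$. For small $c'$, this is at least $\frac c2(Nd)^{3/4}$. Squaring and applying Jensen's inequality completes the proof of Theorem 4.1. ∎

## 7 CONCLUSION

In one round, with enough collusion and polynomially small $\delta$, the error of counting a directed pattern at constant degree is set by a fractional cover of what its members can see. The cycle triangle has root mean squared error $n^{3/4}$, strictly between the $n^{1/2}$ of the flow triangle and the trivial $n$. For both triangles, we also determined the dependence on the degrees.

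The results are theoretical, and we have not optimized communication or the dependence on $\epsilon$. For cycle triangles with $\gamma>1/3$, we prove only the $\Omega(nd^3)$ part of the lower bound. Whether an honest majority can beat $n^{3/4}$ in one round remains open.

## APPENDIX

## A PROOF OF LEMMA 3.2

Put $s=\lfloor\gamma n\rfloor$. To each coordinate, every user adds the difference of two independent negative binomial variables with shape $1/s$ and ratio $e^{-\epsilon/\Delta}$. Any $s$ such shares sum to a discrete Laplace variable. Hence the noisy sum of any set of at least $s$ users is $\epsilon$-differentially private. The total noise has variance at most $(n/s)\cdot2\Delta^2/\epsilon^2$ per coordinate.

Each user reduces every noisy coordinate modulo $Q$ and splits it into uniformly random summands. It sends each summand tagged with the coordinate. We use the following result [14, 3]: with $O(\log(nQ/\xi))$ summands per user, the shuffled summands of two inputs with the same sum have laws within total variation distance $\xi$.

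With $m$ coordinates, the messages of an honest set are therefore within distance $m\xi$ of a post-processing of its noisy sum. They are $(\epsilon,(1+e^\epsilon)m\xi)$-private. Choose $\xi$ to make the second parameter at most $\delta$. Choose $Q$ large enough that the total wraps around with probability at most $\beta$. ∎

## B PROOF OF THEOREM 5.2

For $P\subseteq U$, let $\hat J_P$ be the part of $\hat J$ that takes the data from tables in $P$ and the noise from the others. These parts are pairwise orthogonal, and each is a sum over families $\mathbf t=(t_u)_{u\in P}$ with $t_u\in R_u$.

Call $\mathbf t$ *consistent* if $P=U$ and the $t_u$ are restrictions of one map. There are $J$ consistent families, and each contributes exactly $1$. It suffices to bound the second moment of each $\hat J_P$ after removing them.

For integers $p_u$, the mean of $\prod_{u\in U_x}\omega_{x,u}(v)^{p_u}$ is $1$ if the $p_u$ are all congruent modulo $4$, and $0$ otherwise. For a pair $(\mathbf t,\mathbf t')$ in the second moment, the exponents are
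$$p_u=\mathbf 1[t_u(x)=v]-\mathbf 1[t'_u(x)=v]\quad(u\in U_x\cap P),\qquad p_u=0\quad(u\in U_x\setminus P).$$
They lie in $\{-1,0,1\}$, so they must be equal for the pair to contribute. Thus, in a contributing pair, every $x$ has one of two types.

- *Tied:* $t_u(x)=t'_u(x)$ for all $u\in U_x\cap P$.
- *Split:* $U_x\subseteq P$, all $t_u(x)$ equal one vertex, and all $t'_u(x)$ equal another.

Let $j_x$ be the number of distinct values $t_u(x)$ for $u\in U_x\cap P$. The noise factors force the two bucket indices at $x$ to agree whenever $U_x\not\subseteq P$. The expected number of admissible pairs of bucket indices at $x$ is then $m_x^{1-j_x}$. Indeed, if $j_x=0$, there is one unconstrained index. If $j_x\ge1$, the $j_x$ values must hash together. So the pair contributes $O(\prod_xm_x^{1-j_x})$.

Join $u,u'\in P$ if $t_u(x)=t_{u'}(x)$ for some $x\in e_u\cap e_{u'}$. Suppose this graph has $\rho$ components. Since degrees are bounded, there are $O(n^\rho)$ families $\mathbf t$ with $\rho$ components.

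The family $\mathbf t'$ has the same components. Each component has a view containing a tied vertex. Otherwise, all vertices of its views would be split, so by connectivity it would equal $U$ and $\mathbf t$ would be consistent. Each component of $\mathbf t'$ thus shares a graph vertex with $\mathbf t$, which leaves $O(1)$ choices of $\mathbf t'$ given $\mathbf t$.

Finally, choose one representative $u_i$ from each component. Different components take different values at $x$, so $j_x\ge|\{i:x\in e_{u_i}\}|$. By the covering constraints,
$$\prod_xm_x^{-j_x}\le\prod_{i=1}^\rho\prod_{x\in e_{u_i}}m_x^{-1}\le n^{-\rho}.$$
Summing over $\mathbf t$, $\mathbf t'$, $\rho$ and $P$ gives $O(\prod_xm_x)$, and $\prod_xm_x\le2^hn^\tau$. ∎

## C PROOF OF LEMMA 6.3

We adapt a known fact about locally injective endomorphisms [18]. Let $\pi$ map each $V_x$ to $x$. This is a homomorphism to $H$ that is injective on every out-neighborhood and every in-neighborhood. If $\psi$ embeds $H$ in the instance, then $\sigma=\pi\psi$ has the same property, as do its powers. Some positive power $\sigma'$ is idempotent.

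Suppose $\sigma'$ is not onto. By connectivity, an edge joins some $x$ in its image to some $y$ outside it. Then $y$ and $\sigma'(y)$ are distinct neighbors of $x$, in the same direction, with the same image under $\sigma'$. This is a contradiction.

Hence $\sigma$ is an automorphism, and $\phi=\psi\sigma^{-1}$ describes the same copy with $\phi(x)\in V_x$. The out-edges of $\phi(u)$ come from a single tuple, so $\phi|_{e_u}\in M_u$. Conversely, distinct maps $\phi$ with this property give distinct copies. ∎

## D PROOF OF LEMMA 6.4

Drop the index $u$, and put $r=|e_u|$. By symmetry, $q=\Pr[t\text{ is free}]$ does not depend on $t$. At most $rN^{r-1}$ tuples meet $t$, so (2) gives $q\ge1-h\eta\ge1/2$.

**Pointwise Bound.** The densities $p^1,p^0$ of $\mathsf P^1_t,\mathsf P^0_t$ with respect to $\mathsf Q$ satisfy $p^1\le2/\theta$ and $p^0\le2$. The two conditional inputs can be coupled to differ only in $t$, which has fewer than $h$ edges. Group privacy gives
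$$\int(p^1-e^{h\epsilon}p^0)_+\,d\mathsf Q\le he^{h\epsilon}\delta .$$
Since $\delta\le\theta$,
$$\int(p^1)^2d\mathsf Q\le e^{h\epsilon}\!\int p^1p^0\,d\mathsf Q+\frac2\theta\,he^{h\epsilon}\delta\le2(1+h)e^{h\epsilon}.$$
Therefore $\|X(t)\|^2\le\int\big((p^1)^2+(p^0)^2\big)d\mathsf Q\le2(1+h)e^{h\epsilon}+2$.

**Operator Bound.** By (2), $X(t)$ is the conditional expectation, given the message, of
$$\chi_t(M)=\frac1q\Big(\frac{\mathbf 1[t\in M]}{\theta}-\mathbf 1[t\text{ is free}]\Big).$$
We compute the Gram matrix of the $\chi_t$. For $t\ne t'$, let $q'$ be the probability that both tuples are free.

- If $t$ and $t'$ are disjoint, both lie in $M$ with probability $\theta^2q'$. A specified one lies in $M$ while the other is free with probability $\theta q'$. The four terms cancel, so $\mathbb E\chi_t\chi_{t'}=0$.
- If they meet, then $t\in M$ prevents $t'$ from being either present or free, and vice versa. So $0\le\mathbb E\chi_t\chi_{t'}=q'/q^2\le4$.
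- On the diagonal, $\mathbb E\chi_t^2=(1/\theta+1)/q\le4/\theta$.

Every row sums to at most $4/\theta+4rN^{r-1}\le6/\theta$, which bounds the operator norm. There are at least $(N/2)^r$ tuples, and conditional expectation is a contraction in $L^2$. Hence
$$\|\mathbb E_t\varphi(t)X(t)\|^2\le\frac{6}{\theta(N/2)^r}\,\mathbb E_t\varphi(t)^2\le\frac{6\cdot2^h}{\eta N}\,\mathbb E_t\varphi(t)^2 .$$
Taking $C_0=\max\{2(1+h)e^{h\epsilon}+2,\ 6\cdot2^h\}$ proves both bounds. ∎
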